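# A short proof of the Gourion–Seeger bounds for the volumetric modulus of a convex cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourion and Seeger bounded the volumetric modulus of a nontrivial closed convex cone in $\mathbb R^n$, $n\ge 3$, in terms of the inradii of the cone and of its dual. Their two bounds are attained simultaneously exactly by the circular cones. We give a short self-contained proof of this theorem, equality case included, by comparing three events determined by one random line.

**Key words:** convex cone, volumetric modulus, solid angle, inradius, random line.

## 1 Introduction

The size of a convex cone can be measured by its volume or by the balls that fit inside it. Let $n\ge3$, and let $\Xi(\mathbb R^n)$ be the set of closed convex cones in $\mathbb R^n$ other than $\{0\}$ and $\mathbb R^n$. This set is stable under passage to the dual cone
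$$K^+=\{y\in\mathbb R^n:\langle y,x\rangle\ge0\ \text{ for all }x\in K\}.$$
We write $\mathbb B_n$ for the closed unit ball and $\mathbb S_n$ for the unit sphere.

**Definition 1.1.** The *volumetric modulus* and the *Frobenius solidity index* (or *inradius*) of $K\in\Xi(\mathbb R^n)$ are
$$\varrho(K)=\frac{\operatorname{vol}_n(K\cap\mathbb B_n)}{\frac12\operatorname{vol}_n(\mathbb B_n)},\qquad 
\varrho_{\rm frob}(K)=\max\{r\ge0: a+r\mathbb B_n\subset K\ \text{ for some }a\in\mathbb S_n\}.$$

An admissible radius is at most $1$, since the origin is not interior to $K$. The maximum is attained by compactness.

What do the inradii of $K$ and $K^+$ say about $\varrho(K)$? Gourion and Seeger [4, Theorem 7.6] answered with two inequalities, restated in Theorem 3.1 below. Both are equalities precisely when $K$ is a *circular cone*
$$R_{e,\vartheta}=\{x\in\mathbb R^n:\langle e,x\rangle\ge\|x\|\cos\vartheta\},\qquad e\in\mathbb S_n,\quad \vartheta\in[0,\pi/2].$$

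The proof in [4], which is the only earlier one that we know, places $K$ between its largest inscribed and smallest circumscribed circular cones. It then needs the exact half-aperture angles of these cones:
$$\sin\theta_{\rm inn}(K)=\varrho_{\rm frob}(K),\qquad \cos\theta_{\rm out}(K)=\varrho_{\rm frob}(K^+).\tag{1}$$
The second identity is obtained by combining results from two other papers, and the first is derived from it by duality. For the theory surrounding (1), see Goffin [3], Freund and Vera [2], and Henrion and Seeger [6, 7].

The proof given here uses neither the extremal cones nor (1). We read $\varrho(K)$ as the probability that a random line meets $K$ away from the origin. The two integrals in the theorem are then the probabilities that a random line and a random hyperplane meet a ball.

## 2 Preliminaries

Put $\kappa_n=\int_0^{\pi/2}(\sin t)^{n-2}\,dt$. For $r,s\in[0,1]$, define
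$$G_n(r)=\frac1{\kappa_n}\int_0^r\frac{t^{n-2}}{\sqrt{1-t^2}}\,dt,\qquad 
H_n(s)=1-\frac1{\kappa_n}\int_0^s\left[\sqrt{1-t^2}\right]^{n-3}dt.$$
The function $G_n$ increases and $H_n$ decreases. The substitutions $t\mapsto\sin t$ and $t\mapsto\sqrt{1-t^2}$ give, in turn,
$$G_n(1)=1,\qquad H_n(s)=G_n\big(\sqrt{1-s^2}\big).\tag{2}$$

From now on, $U$ is a random vector uniformly distributed on $\mathbb S_n$, and $L=\mathbb RU$ is the line that it spans. By polar coordinates, $\varrho(K)=2P[U\in K]$.

The next lemma is a form of the classical formula for the area of a spherical cap (cf. [8]). We prove it for completeness.

**Lemma 2.1.** *For $a\in\mathbb S_n$ and $r,s\in[0,1]$,*
$$P[\operatorname{dist}(a,L)<r]=G_n(r),\qquad P[\operatorname{dist}(a,L^\perp)\ge s]=H_n(s).$$

*Proof.* Take $a$ as the last basis vector and write $U=(y,h)\in\mathbb R^{n-1}\times\mathbb R$. Then
$$\operatorname{dist}(a,L^\perp)=|h|,\qquad \operatorname{dist}(a,L)=\sqrt{1-h^2}=\|y\|.$$
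The two open hemispheres are the graphs $h=\pm\sqrt{1-\|y\|^2}$, with area element
$$\sqrt{1+\|\nabla h\|^2}\,dy=\frac{dy}{\sqrt{1-\|y\|^2}}.$$
So $\|y\|$ has a density proportional to $t^{n-2}/\sqrt{1-t^2}$ on $[0,1[$. Both formulas now follow from (2). ∎

## 3 Random line method

Measuring a cone by the random subspaces that meet it is the idea behind Grünbaum's Grassmann angles [5]. We apply it to the line $L$.

**Theorem 3.1** (cf. [4, Theorem 7.6]). *Let $n\ge 3$ and $K\in\Xi(\mathbb R^n)$. Then*
$$G_n\big(\varrho_{\rm frob}(K)\big)\ \le\ \varrho(K)\ \le\ H_n\big(\varrho_{\rm frob}(K^+)\big).\tag{3}$$
*Equality holds on both sides if and only if $K$ is circular. Equality on the right alone already forces $K$ to be circular.*

*Proof.* Write $r=\varrho_{\rm frob}(K)$ and $s=\varrho_{\rm frob}(K^+)$. Choose unit vectors $a,b$ with
$$a+r\mathbb B_n\subset K,\qquad b+s\mathbb B_n\subset K^+.$$

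*The inequalities.* For $u\in K\cap\mathbb S_n$, the vector $b-su$ lies in $K^+$, so $\langle b-su,u\rangle\ge0$. That is,
$$K\cap\mathbb S_n\ \subset\ C:=\{u\in\mathbb S_n:\langle b,u\rangle\ge s\}.\tag{4}$$
We have the implications
$$\operatorname{dist}(a,L)<r\quad\Longrightarrow\quad L\cap K\ne\{0\}\quad\Longrightarrow\quad\operatorname{dist}(b,L^\perp)\ge s.\tag{5}$$
The first holds because a point at distance less than $r\le1$ from $a$ is a nonzero point of $K$. The second follows from (4), since $\operatorname{dist}(b,L^\perp)=|\langle b,U\rangle|$.

The middle event says that $U\in K\cup(-K)$. The cones $K$ and $-K$ overlap only within the hyperplane $b^\perp$, so this event has probability $\varrho(K)$. Taking probabilities in (5) and applying Lemma 2.1 gives (3).

*Equality forces circularity.* Suppose that $\varrho(K)=H_n(s)$. By Lemma 2.1 and symmetry, $H_n(s)=2P[U\in C]$, so the two closed sets in (4) have the same area. If $s<1$, every nonempty relatively open subset of the cap $C$ has positive area, hence $C\setminus K$ is empty. If $s=1$, then $C=\{b\}$, and its subset $K\cap\mathbb S_n$ is nonempty. In both cases $K\cap\mathbb S_n=C$, so $K=R_{b,\arccos s}$.

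*Circularity forces equality.* Let $K=R_{e,\vartheta}$. If $\|x-e\|\le\sin\vartheta$, then squaring gives
$$2\langle e,x\rangle\ge\|x\|^2+\cos^2\vartheta\ge2\|x\|\cos\vartheta,$$
so $x\in K$. Thus $r\ge\sin\vartheta$. If $\|y-e\|\le\cos\vartheta$, then for all $x\in K$,
$$\langle y,x\rangle\ge\langle e,x\rangle-\|x\|\cos\vartheta\ge0,$$
so $y\in K^+$. Thus $s\ge\cos\vartheta$. By (2) and monotonicity,
$$G_n(r)\ge G_n(\sin\vartheta)=H_n(\cos\vartheta)\ge H_n(s).$$
The three terms of (3) therefore coincide. ∎

**Remark 3.2.** The elementary facts used above have known antecedents. Inclusion (4) is one direction of the equality between the width of a dual cone and the coefficient of linearity in [2]. The relation between balls and circular cones is treated in [3, 6]. The second implication in (5) is an instance of the easy direction of a classical alternative: a line meets $K\setminus\{0\}$ exactly when its orthogonal hyperplane misses the interior of $K^+$. Akopyan and Karasev [1, Section 5] use this alternative for $n=3$ to relate the area of a spherical convex set to the perimeter of its polar. The other direction, which requires a separation theorem, is not needed here.

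**Remark 3.3.** Convexity of $K$ serves only to ensure that $K^+\ne\{0\}$, so that the upper bound is defined. The proof applies word for word to any closed cone, convex or not, that differs from $\{0\}$ and lies in a half-space.

Equality on the left of (3) alone does not imply circularity. Every $K\in\Xi(\mathbb R^n)$ with empty interior gives $0=0$ there.

## 4 By way of conclusion

Circular cones remain in the background of the argument, since the outer events in (5) are pairs of opposite spherical caps. The saving is that these caps need not be shown to be extremal. The inequalities use just one ball in $K$ and one ball in $K^+$, and the equality case comes from (4) and a direct check. Table 1 compares the two proofs.

| Step | Proof in [4] | Present proof |
|---|---|---|
| Auxiliary objects | Largest inscribed and smallest circumscribed circular cones | The two balls that define the inradii |
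| Upper bound | Exact value of $\theta_{\rm out}$, from two external results | $\langle b-su,u\rangle\ge0$ |
| Lower bound | Exact value of $\theta_{\rm inn}$, by duality | A line that meets the ball meets the cone |
| Integration | $n$-fold integral in hyperspherical coordinates | Area element of a graph |
| Equality | $\theta_{\rm inn}=\theta_{\rm out}$, together with (1) | Equal areas in (4), and a direct check for circular cones |

Table 1 – Ingredients of the two proofs of Theorem 3.1.

## References

[1] A. Akopyan and R. Karasev, *Bounding minimal solid angles of polytopes*. arXiv:1505.05263.

[2] R.M. Freund and J.R. Vera, *Condition-based complexity of convex optimization in conic linear form via the ellipsoid algorithm*. SIAM J. Optim., **10** (1999), 155–176.

[3] J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*. Math. Oper. Res., **5** (1980), 388–414.

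[4] D. Gourion and A. Seeger, *Deterministic and stochastic methods for computing volumetric moduli of convex cones*. Comput. Appl. Math., **29** (2010), 215–246.

[5] B. Grünbaum, *Grassmann angles of convex polytopes*. Acta Math., **121** (1968), 293–302.

[6] R. Henrion and A. Seeger, *On properties of different notions of centers for convex cones*. Set-Valued Var. Anal., **18** (2010), 205–231.

[7] R. Henrion and A. Seeger, *Condition number and eccentricity of a closed convex cone*. Math. Scand., **109** (2011), 285–308.

[8] C.E. Shannon, *Probability of error for optimal codes in a Gaussian channel*. Bell System Tech. J., **38** (1959), 611–656.
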